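# A short proof of the finite-time linear-quadratic theorem for partial differential-algebraic equations of radiality index zero

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of a corrected form of the theorem of Alalabi and Morris on finite-time linear-quadratic control of partial differential-algebraic equations (PDAEs). The setting is theirs: radiality index 0, a bounded control operator, a coercive control weight, a non-negative state weight that does not couple the dynamical and algebraic states, and a non-negative final weight on the dynamical state. The Riccati operator is defined by a closed formula. One differentiation gives an identity for the cost, from which the optimal control, its feedback form, the minimum cost and the Riccati equation in weak form all follow. Two assertions of the original theorem, attainment of the minimum for an arbitrary initial state and validity of the Riccati-like equation on the whole domain, are false in general. We determine exactly when each holds, and prove replacements that hold throughout the setting.

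**Key words.** Partial differential-algebraic equations, linear-quadratic optimal control, differential Riccati equation, completion of squares.

## 1. Introduction

Partial differential-algebraic equations (PDAEs) describe an evolution coupled to a constraint, as in parabolic-elliptic systems. When the radiality index is 0, the state splits into a part governed by a semigroup and a part determined instantaneously by the control [2, 7]. The initial state and the initial value of the control must therefore be consistent.

Linear-quadratic (LQ) control of finite-dimensional differential-algebraic equations was studied by Bender and Laub [3] and by Mehrmann [10]. In infinite dimensions, Gernandt and Reis [6] inverted a Popov operator, following Weiss and Weiss [13], to obtain the optimal control and cost. They did not derive a differential Riccati equation. Opmeer and Staffans [11] obtained an algebraic Riccati equation for the infinite horizon.

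For a finite horizon and radiality index 0, Alalabi and Morris [2, Theorem 4.6] expressed the optimal feedback through an algebraic equation and a Riccati-like equation in the original system operators. Their argument uses a first variation, a fixed-point iteration and the principle of optimality. It then imports the classical LQ theory for semigroups. That theory is usually proved through the principle of optimality and a closed-loop evolution operator [5, Chapter 9], or through local existence, a priori bounds and approximation of the generator [4, Part IV].

This paper replaces all of these steps, including the imported theory, by one identity for the cost (Proposition 3.1). Making its remainder zero gives the optimal feedback. Making the control zero gives the Riccati equation. The proof of the identity involves only bounded operators and elementary properties of semigroups.

The ingredients have precedents. Closed formulas for the optimal cost operator are classical [9, 13]. Differentiating a Fredholm resolvent with respect to an endpoint is the idea of the Bellman–Krein formula, and the connection between such resolvents and matrix Riccati equations is due to Schumitzky [12] and Kailath [8]. The closest method known to us is that of Abi Jaber, Miller and Pham [1, Section 5.3] for stochastic Volterra models. They solve an operator Riccati equation explicitly and combine the solution with an adjusted forward process, of which our function $y(t)$ is a deterministic analogue. The reduction of the cost and the form of the Riccati-like equation come from [2]. The contribution here is the short complete proof obtained from these ideas, together with two corrections to [2, Theorem 4.6].

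* The minimum over consistent controls is not attained for every initial state. We give a necessary and sufficient condition. If only $Ex(0)$ is prescribed, the minimum is always attained.
* The operator $\tilde\Pi_1$ of [2] need not solve the Riccati-like equation on all of $D(A)$. We again give a necessary and sufficient condition. Adding one explicit term always produces a solution, with the same feedback and cost.

The Riccati equations are understood weakly, and continuity of operator-valued functions means strong continuity. Both conventions are standard, and both are necessary here.

Section 2 states the problem and its assumptions. Section 3 proves the cost identity and finds the optimal control. Section 4 derives the Riccati equations and proves the main theorem. Section 5 shows by examples that the corrections and conventions cannot be avoided.

## 2. Problem statement

Let $\mathcal X,\mathcal Z,\mathcal U$ be Hilbert spaces, $E\in\mathcal L(\mathcal X,\mathcal Z)$ and $B\in\mathcal L(\mathcal U,\mathcal Z)$, and let $A:D(A)\subset\mathcal X\to\mathcal Z$ be closed and densely defined. The system is
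$$
\frac{d}{dt}Ex(t)=Ax(t)+Bu(t),\qquad Ex(0)=Ex_i. \tag{2.1}
$$
As in [2], radiality of index 0 enters only through decompositions $\mathcal X=\mathcal X_1\oplus\mathcal X_0$ and $\mathcal Z=\mathcal Z_1\oplus\mathcal Z_0$ satisfying the two assumptions below. The associated bounded projections, which need not be orthogonal, are $P_1,P_0$ on $\mathcal X$ and $P^{\mathcal Z_1},P^{\mathcal Z_0}$ on $\mathcal Z$. The restrictions of $E$ and $A$ to $\mathcal X_j$ are $E_j$ and $A_j$.

**Assumption 1.** $P^{\mathcal Z_1}E=EP_1$, $\ P_1D(A)\subset D(A)$, and $P^{\mathcal Z_1}A=AP_1$ on $D(A)$.

**Assumption 2.** $E_0=0$, the inverses $A_0^{-1}\in\mathcal L(\mathcal Z_0,\mathcal X_0)$ and $E_1^{-1}\in\mathcal L(\mathcal Z_1,\mathcal X_1)$ exist, and $\tilde A_1=E_1^{-1}A_1$ generates a $C_0$-semigroup $T(t)$ on $\mathcal X_1$.

Set
$$
F=E_1^{-1}P^{\mathcal Z_1}\in\mathcal L(\mathcal Z,\mathcal X_1),\quad H=A_0^{-1}P^{\mathcal Z_0}\in\mathcal L(\mathcal Z,\mathcal X),\quad \tilde B_1=FB,\quad \tilde B_0=HB.
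$$
The assumptions give
$$
\begin{gathered}
FE=P_1,\quad EF=P^{\mathcal Z_1},\quad HE=0,\quad EH=0,\quad AH=P^{\mathcal Z_0},\\
FAx=\tilde A_1P_1x,\quad HAx=P_0x\qquad (x\in D(A)).
\end{gathered}\tag{2.2}
$$

A *control* is a function $u\in C([0,t_f];\mathcal U)$. With $\xi=P_1x_i$, the mild solution of (2.1) is
$$
x(t)=x_1(t)-\tilde B_0u(t),\qquad x_1(t)=T(t)\xi+\int_0^tT(t-s)\tilde B_1u(s)\,ds. \tag{2.3}
$$
Its cost is
$$
J(x_i,u)=\langle x(t_f),Gx(t_f)\rangle+\int_0^{t_f}\big(\langle x,Qx\rangle+\langle u,Ru\rangle\big)\,ds .
$$
The weights are bounded and self-adjoint. As in [2], they satisfy
$$
Q\ge0,\quad G\ge 0,\quad R\ge\epsilon I\ \ (\epsilon>0),\qquad G=P_1^*GP_1,\qquad P_0^*QP_1=0. \tag{2.4}
$$
In particular, $QP_j=P_j^*QP_j=P_j^*Q$ for $j=0,1$.

The controls for which $x(0)=x_i$ form the set $\mathcal U_a=\{u:\ P_0x_i=-\tilde B_0u(0)\}$. The problem posed in [2] is
$$
\inf_{u\in\mathcal U_a}J(x_i,u). \tag{2.5}
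$$

Let $Q_1,G_1\in\mathcal L(\mathcal X_1)$ be the non-negative operators whose quadratic forms are those of $Q,G$ on $\mathcal X_1$. Let $\tilde R=R+\tilde B_0^*Q\tilde B_0$, so that $\tilde R\ge\epsilon I$. By (2.3) and (2.4),
$$
J(x_i,u)=\langle x_1(t_f),G_1x_1(t_f)\rangle+\int_0^{t_f}\big(\langle x_1,Q_1x_1\rangle+\langle u,\tilde Ru\rangle\big)\,ds. \tag{2.6}
$$
We write $J(x_i,u;t_0)$ for the cost when the initial time is $t_0$ instead of $0$.

We use two standard facts about semigroups on Hilbert space [5, Chapter 2]. First, $T$ and $T^*$ are strongly continuous and bounded on $[0,t_f]$. Second, for $a\in D(A_1)$, the function $T(t)a$ stays in $D(A_1)$ and has derivative $\tilde A_1T(t)a=T(t)\tilde A_1a$. Integrals of operator-valued functions are taken in the strong sense.

## 3. Existence of the optimal control

Let $\mathcal Y=L^2(0,t_f;\mathcal X_1)\times\mathcal X_1$. Define $\Psi(t)\in\mathcal L(\mathcal X_1,\mathcal Y)$ as the weighted free response starting at time $t$:
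$$
\Psi(t)a=\Big(\mathbf 1_{[t,t_f]}(\cdot)\,Q_1^{1/2}T(\cdot-t)a,\ \ G_1^{1/2}T(t_f-t)a\Big).
$$
Its adjoint is
$$
\Psi(t)^*(f,g)=\int_t^{t_f}T^*(r-t)Q_1^{1/2}f(r)\,dr+T^*(t_f-t)G_1^{1/2}g. \tag{3.1}
$$
Both are bounded uniformly in $t$, and are strongly continuous by dominated convergence. With $S=\tilde B_1\tilde R^{-1}\tilde B_1^*$, define
$$
W(t)=I+\int_t^{t_f}\Psi(s)S\Psi(s)^*\,ds,\qquad \Pi_1(t)=\Psi(t)^*W(t)^{-1}\Psi(t). \tag{3.2}
$$
Since $W(t)=W(t)^*\ge I$, the inverse exists on the whole interval and has norm at most 1. The function $W$ is Lipschitz in norm and strongly continuously differentiable. The identity
$$
W(s)^{-1}-W(t)^{-1}=W(s)^{-1}\big(W(t)-W(s)\big)W(t)^{-1}
$$
shows that $W^{-1}$ has the same two properties, with
$$
\frac{d}{dt}W^{-1}=W^{-1}\Psi S\Psi^*W^{-1}. \tag{3.3}
$$
Thus $\Pi_1$ is self-adjoint, non-negative and strongly continuous, and $\Pi_1(t_f)=G_1$. Finally, set
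$$
K(t)=\tilde R^{-1}\tilde B_1^*\Pi_1(t)P_1 .
$$

The next proposition completes the square before any Riccati equation is known.

**Proposition 3.1.** *Let $t_0\in[0,t_f]$, $x_i\in\mathcal X$, $\xi=P_1x_i$ and $u\in C([t_0,t_f];\mathcal U)$. Let $x$ be the corresponding state starting at time $t_0$, and put $v=u+Kx$. Then*
$$
J(x_i,u;t_0)=\langle\xi,\Pi_1(t_0)\xi\rangle+\int_{t_0}^{t_f}\langle v,\tilde Rv\rangle\,ds. \tag{3.4}
$$

*Proof.* Consider the continuously differentiable $\mathcal Y$-valued functions
$$
y(t)=\Psi(t_0)\xi+\int_{t_0}^t\Psi(s)\tilde B_1u(s)\,ds,\qquad \eta(t)=W(t)^{-1}y(t).
$$
Here $y(t)$ is the weighted response obtained if the control is switched off at time $t$. Its first component vanishes before $t_0$, and at almost every $r\ge t_0$ it equals
$$
Q_1^{1/2}\Big[T(r-t_0)\xi+\int_{t_0}^{\min(r,t)}T(r-s)\tilde B_1u(s)\,ds\Big].
$$
The bracket is $x_1(r)$ for $r<t$ and $T(r-t)x_1(t)$ for $r\ge t$. Likewise, the second component is $G_1^{1/2}T(t_f-t)x_1(t)$. Hence
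$$
y(t)=p(t)+\Psi(t)x_1(t),\qquad p(t)=\big(\mathbf 1_{[t_0,t)}Q_1^{1/2}x_1,\ 0\big). \tag{3.5}
$$
By (3.1), $\Psi(s)^*p(t)=0$ for all $s\ge t$. Therefore $W(t)p(t)=p(t)$, so that $\Psi(t)^*W(t)^{-1}p(t)=0$. Now (3.5) gives
$$
\Psi(t)^*\eta(t)=\Pi_1(t)x_1(t). \tag{3.6}
$$
From $\dot y=\Psi\tilde B_1u$, (3.3) and (3.6),
$$
\frac{d}{dt}\langle y,W^{-1}y\rangle
=2\operatorname{Re}\langle\tilde B_1u,\Pi_1x_1\rangle+\langle\Pi_1x_1,S\Pi_1x_1\rangle
=\langle v,\tilde Rv\rangle-\langle u,\tilde Ru\rangle .
$$
At $t_0$, the quantity $\langle y,W^{-1}y\rangle$ equals $\langle\xi,\Pi_1(t_0)\xi\rangle$. At $t_f$, by (3.5), it equals
$$
\|y(t_f)\|^2=\int_{t_0}^{t_f}\langle x_1,Q_1x_1\rangle\,ds+\langle x_1(t_f),G_1x_1(t_f)\rangle .
$$
Integrating and using (2.6) proves (3.4). $\square$

It remains to find the control that makes $v$ vanish.

**Theorem 3.2.** *Let $x_i\in\mathcal X$, $\xi=P_1x_i$ and $\eta_0=W(0)^{-1}\Psi(0)\xi$. Define*
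$$
u^{opt}(t)=-\tilde R^{-1}\tilde B_1^*\Psi(t)^*\eta_0 .
$$

1. *The control $u^{opt}$ is the only one satisfying $u=-Kx$. It is the unique minimizer of $J(x_i,\cdot)$ among all controls, and its cost is $\langle\xi,\Pi_1(0)\xi\rangle$.*
2. *If $\mathcal U_a\neq\emptyset$, the infimum (2.5) equals this cost. Problem (2.5) has a minimizer if and only if*
$$
P_0x_i=\tilde B_0K(0)x_i, \tag{3.7}
$$
*and then $u^{opt}$ is its only minimizer.*

*Proof.* **1.** Use the notation of the preceding proof with $t_0=0$. By (3.3) and (3.6), $\dot\eta=W^{-1}\Psi\tilde B_1v$. If $v\equiv0$, then $\eta\equiv\eta_0$, and (3.6) gives $u=u^{opt}$. Conversely, if $u=u^{opt}$, then
$$
y(t)=W(0)\eta_0-\int_0^t\Psi S\Psi^*\eta_0\,ds=W(t)\eta_0 .
$$
So $\eta\equiv\eta_0$, and (3.6) gives $v\equiv0$. The remaining assertions follow from (3.4).

**2.** If $w\in\mathcal U_a$, the controls $u^{opt}(t)+e^{-nt}\big(w(0)-u^{opt}(0)\big)$ belong to $\mathcal U_a$ and converge to $u^{opt}$ in $L^2$ as $n\to\infty$. By (2.3) and (2.6), their costs converge to that of $u^{opt}$. By part 1, the infimum is therefore attained exactly when $u^{opt}\in\mathcal U_a$. This is (3.7), since $u^{opt}(0)=-K(0)x_i$. $\square$

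**Remark 3.3.** The same proof applies with any initial time $t_0$. Along the optimal trajectory $\eta$ is constant, so $\eta(t_0)=y(t_f)$. Then (3.6) reads
$$
\Pi_1(t_0)\xi=T^*(t_f-t_0)G_1x_1^{opt}(t_f)+\int_{t_0}^{t_f}T^*(r-t_0)Q_1x_1^{opt}(r)\,dr .
$$
Thus (3.2) is the operator defined in [2, (4.10)].

## 4. Derivation of differential Riccati equations

The Riccati equation on $\mathcal X_1$ is the case $u=0$ of the cost identity.

**Lemma 4.1.** *For $t\in[0,t_f]$,*
$$
\Pi_1(t)=T^*(t_f-t)G_1T(t_f-t)+\int_t^{t_f}T^*(s-t)\big(Q_1-\Pi_1(s)S\Pi_1(s)\big)T(s-t)\,ds. \tag{4.1}
$$
*For $a,b\in D(A_1)$, the function $\langle a,\Pi_1(t)b\rangle$ is continuously differentiable, and*
$$
\frac{d}{dt}\langle a,\Pi_1b\rangle+\langle a,\Pi_1\tilde A_1b\rangle+\langle\tilde A_1a,\Pi_1b\rangle+\langle a,Q_1b\rangle=\langle a,\Pi_1S\Pi_1b\rangle. \tag{4.2}
$$

*Proof.* Take $t_0=t$ and $u=0$ in (3.4). Then $x_1(s)=T(s-t)\xi$ and $\langle v,\tilde Rv\rangle=\langle x_1,\Pi_1S\Pi_1x_1\rangle$. So the two sides of (4.1) have the same quadratic form. Being self-adjoint, they are equal.

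Now apply (4.1) to $b$ and pair with $a$. The integrand is $\langle T(s-t)a,(Q_1-\Pi_1(s)S\Pi_1(s))T(s-t)b\rangle$. It and its $t$-derivative are continuous on $0\le t\le s\le t_f$, so Leibniz's rule gives (4.2). $\square$

We now return to the operators $E$, $A$ and $B$. Define
$$
\tilde\Pi_0=-H^*Q,\qquad \tilde\Pi_1(t)=F^*\Pi_1(t)F,\qquad \hat\Pi_1(t)=\tilde\Pi_1(t)\big(I+B\tilde R^{-1}B^*\tilde\Pi_0H\big).
$$
By (2.4), $\tilde\Pi_0=\tilde\Pi_0P_0$. The first two operators are those of [2, (4.18)], and the third contains the correction. The Riccati-like equation of [2], for an unknown $Z(t)\in\mathcal L(\mathcal Z)$ and for $x\in D(A)$, is
$$
\frac{d}{dt}E^*ZEx+E^*ZAx+A^*ZEx-E^*ZBR^{-1}B^*(ZE+\tilde\Pi_0)x+QP_1x=0, \tag{4.3a}
$$
$$
E^*Z(t_f)E=G. \tag{4.3b}
$$
The left side of (4.3a), tested against $a\in D(A)$, is
$$
\rho_Z(a,x)=\frac{d}{dt}\langle Ea,ZEx\rangle+\langle Ea,ZAx\rangle+\langle Aa,ZEx\rangle-\langle Ea,ZBR^{-1}B^*(ZE+\tilde\Pi_0)x\rangle+\langle a,QP_1x\rangle .
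$$
We say that (4.3a) *holds at* $(t,x)$ if, for every $a\in D(A)$, this derivative exists at $t$ and $\rho_Z(a,x)=0$. A *solution* of (4.3) is a strongly continuous $Z$ on $[0,t_f]$ that satisfies (4.3b), and for which (4.3a) holds on $(0,t_f)\times D(A)$. Whenever the derivative in (4.3a) exists in $\mathcal X$, the weak form implies $ZEx\in D(A^*)$ and the equation as written, by the definition of $A^*$.

The main result follows. Its four parts correspond to those of [2, Theorem 4.6].

**Theorem 4.2.** *Suppose that Assumptions 1 and 2 and condition (2.4) hold, and let $x_i\in\mathcal X$.*

1. *The unique minimizer $u^{opt}$ of $J(x_i,\cdot)$ among all controls is the only control satisfying*
$$
u(t)=-R^{-1}B^*\big(\tilde\Pi_0+\tilde\Pi_1(t)E\big)x(t). \tag{4.4}
$$
*It is the unique solution of (2.5) if (3.7) holds. Otherwise (2.5) has no solution.*

2. *The operator $\tilde\Pi_0$ maps into $D(A^*)$, and*
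$$
A^*\tilde\Pi_0x=-QP_0x\qquad(x\in\mathcal X). \tag{4.5}
$$
*Every solution $X$ of (4.5) satisfies $P^{\mathcal Z_0*}X=\tilde\Pi_0$. In particular, $\tilde\Pi_0$ is the only solution of the form $P^{\mathcal Z_0*}\Pi_0P_0$.*

3. *The functions $\tilde\Pi_1$ and $\hat\Pi_1$ are strongly continuous and satisfy (4.3b), and $\hat\Pi_1E=\tilde\Pi_1E$. For $a,x\in D(A)$, the function $\langle Ea,\tilde\Pi_1(t)Ex\rangle$ is continuously differentiable. Moreover:*

   (a) *$\hat\Pi_1$ is a solution of (4.3).*

   (b) *For $Z=\tilde\Pi_1$, equation (4.3a) holds at every $(t,x)$ with $x\in D(A)$ and $P_0x=\tilde B_0K(t)x$. Optimal trajectories satisfy this last relation at all times.*

   (c) *$\tilde\Pi_1$ is a solution of (4.3) if and only if $E^*\tilde\Pi_1(t)BR^{-1}B^*\tilde\Pi_0=0$ for all $t\in(0,t_f)$. This is the case if $QP_0=0$ or $\tilde B_0=0$.*

4. *The minimum cost is*
$$
J(x_i,u^{opt})=\langle Ex_i,\tilde\Pi_1(0)Ex_i\rangle. \tag{4.6}
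$$
*This is also the infimum (2.5) whenever $\mathcal U_a\ne\emptyset$.*

*Proof.* Put $N=B^*\tilde\Pi_0=-\tilde B_0^*Q$. The definitions and $FE=P_1$ give
$$
B^*\tilde\Pi_1E=\tilde RK,\qquad NP_0=N,\qquad N\tilde B_0=R-\tilde R. \tag{4.7}
$$

**1.** Every trajectory has $P_0x=-\tilde B_0u$. Hence, by (4.7),
$$
Ru+B^*(\tilde\Pi_0+\tilde\Pi_1E)x=\tilde R(u+Kx).
$$
So (4.4) is equivalent to $u=-Kx$, and Theorem 3.2 applies.

**2.** For $a\in D(A)$,
$$
\langle Aa,\tilde\Pi_0x\rangle=-\langle HAa,Qx\rangle=-\langle P_0a,Qx\rangle=-\langle a,QP_0x\rangle ,
$$
which proves (4.5). If $A^*X=-QP_0$, then $AH=P^{\mathcal Z_0}$ gives $P^{\mathcal Z_0*}X=H^*A^*X=\tilde\Pi_0$.

**3.** Strong continuity is inherited from $\Pi_1$. Since $HE=0$, we have $\hat\Pi_1E=\tilde\Pi_1E$. Also, $E^*\tilde\Pi_1(t_f)E=P_1^*GP_1=G$. For $a,x\in D(A)$, apply Lemma 4.1 to $P_1a$ and $P_1x$. By (2.2), this gives the differentiability claim and
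$$
\frac{d}{dt}\langle Ea,\tilde\Pi_1Ex\rangle+\langle Ea,\tilde\Pi_1Ax\rangle+\langle Aa,\tilde\Pi_1Ex\rangle+\langle a,QP_1x\rangle=\langle Ka,\tilde RKx\rangle. \tag{4.8}
$$

By (4.7), $E^*\hat\Pi_1=E^*\tilde\Pi_1+K^*NH$. Therefore $E^*\hat\Pi_1Ax=E^*\tilde\Pi_1Ax+K^*Nx$ and $E^*\hat\Pi_1B=K^*R$. With (4.8), these give
$$
\rho_{\hat\Pi_1}(a,x)=\langle Ka,\tilde RKx\rangle+\langle Ka,Nx\rangle-\langle Ka,(\tilde RK+N)x\rangle=0,
$$
which is (a). For $\tilde\Pi_1$ itself, (4.7) and (4.8) give
$$
\rho_{\tilde\Pi_1}(a,x)=\big\langle\tilde RKa,\ Kx-R^{-1}(\tilde RK+N)x\big\rangle
=-\big\langle a,\ E^*\tilde\Pi_1BR^{-1}N(P_0x-\tilde B_0Kx)\big\rangle .
$$
Optimal trajectories have $P_0x=-\tilde B_0u=\tilde B_0Kx$, so (b) follows. The same formula proves sufficiency in (c). For necessity, take $x=P_0x'$ with $x'\in D(A)$. Then $Kx=0$ and $NP_0x=Nx'$, and the claim follows because $D(A)$ is dense.

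**4.** Since $FE=P_1$, the right side of (4.6) is $\langle\xi,\Pi_1(0)\xi\rangle$. Apply Theorem 3.2. $\square$

The proof of the main theorem is now complete. We also recover the conclusion of [2] that every solution of (4.3) yields the same feedback. The discussion of uniqueness in [2] allows an implicitly defined off-diagonal block $Z_2$, and $\hat\Pi_1-\tilde\Pi_1$ is an explicit form of that block.

**Theorem 4.3.** *Under the hypotheses of Theorem 4.2, every solution $Z$ of (4.3) satisfies $Z(t)E=\tilde\Pi_1(t)E$. Hence $Z$ may replace $\tilde\Pi_1$ in (4.4) and (4.6).*

*Proof.* Define $\Pi(t)\in\mathcal L(\mathcal X_1)$ by $\langle a,\Pi b\rangle=\langle Ea,ZEb\rangle$ for $a,b\in\mathcal X_1$. In $\rho_Z(a,x)=0$, take first $a=Hz$ and then $x=Hz$, with $z\in\mathcal Z$. By (2.2), (2.4) and density,
$$
P^{\mathcal Z_0*}ZE=0,\qquad E^*ZP^{\mathcal Z_0}=E^*ZBR^{-1}NH .
$$
Since $P^{\mathcal Z_0}=I-EF$, the first identity gives $ZE=F^*\Pi P_1$. Multiplying the second on the right by $B$ and using (4.7) gives $E^*ZBR^{-1}=E^*ZE\tilde B_1\tilde R^{-1}$. For $a,b\in D(A_1)$, the equation $\rho_Z(a,b)=0$ is therefore (4.2) with $\Pi$ in place of $\Pi_1$. Also $\Pi(t_f)=G_1$.

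By the product rule and the strong continuity of $\Pi$,
$$
\frac{d}{ds}\langle T(s-t)a,\Pi(s)T(s-t)b\rangle=-\big\langle T(s-t)a,\big(Q_1-\Pi(s)S\Pi(s)\big)T(s-t)b\big\rangle .
$$
Integration and density show that $\Pi$ satisfies (4.1). Both $\Pi$ and $\Pi_1$ are bounded on $[0,t_f]$, by the uniform boundedness principle. Subtracting their integral equations shows that $d(t)=\sup_{t\le s\le t_f}\|\Pi(s)-\Pi_1(s)\|$ satisfies $d(t)\le c\int_t^{t_f}d(s)\,ds$ for some constant $c$. Gronwall's inequality gives $\Pi=\Pi_1$, so $ZE=F^*\Pi_1P_1=\tilde\Pi_1E$. $\square$

## 5. Examples

The first example shows that both corrections are needed, even in two dimensions.

**Example 5.1.** Let $\mathcal X=\mathcal Z=\mathbb R^2$, with coordinates $(x_1,x_0)$, and let $\mathcal U=\mathbb R$ and $R=1$. Take
$$
E=\begin{bmatrix}1&0\\0&0\end{bmatrix},\quad
A=\begin{bmatrix}0&0\\0&1\end{bmatrix},\quad
B=\begin{bmatrix}1\\1\end{bmatrix},\quad
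Q=\begin{bmatrix}2&0\\0&1\end{bmatrix},\quad
G=\begin{bmatrix}2&0\\0&0\end{bmatrix}.
$$
All hypotheses hold, and the system is $\dot x_1=u$, $x_0=-u$. Here $\tilde R=2$, and (4.2) is $\dot\Pi_1=\frac12\Pi_1^2-2$ with $\Pi_1(t_f)=2$. So $\Pi_1\equiv2$, $\tilde\Pi_1=\operatorname{diag}(2,0)$ and $\tilde\Pi_0=\operatorname{diag}(0,-1)$.

For $x_i=(1,0)$, we have $\mathcal U_a=\{u:u(0)=0\}$ and
$$
J(x_i,u)=2+2\int_0^{t_f}(u+x_1)^2\,ds .
$$
The infimum over $\mathcal U_a$ is $2$ by Theorem 3.2. It is not attained, because $u+x_1$ is continuous and equals $1$ at time $0$. Thus part 1 of [2, Theorem 4.6] fails for this initial state, as does [2, Theorem 3.2].

For $Z=\tilde\Pi_1$, the left side of (4.3a) is $\big(2(x_0-x_1),\,0\big)$. It vanishes only on the line $x_0=x_1$, which carries the optimal trajectories. Thus part 3 of [2, Theorem 4.6] fails as stated. The corrected operator is
$$
\hat\Pi_1=\begin{bmatrix}2&-1\\0&0\end{bmatrix},
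$$
and substitution confirms that it solves (4.3).

Finally, any matrix with range in $\ker A^*\ne\{0\}$ can be added to a solution of (4.5). Uniqueness in part 2 must therefore be understood as in Theorem 4.2.

The second example explains the conventions on continuity and on the meaning of (4.3a).

**Example 5.2.** Let $\mathcal X=\mathcal Z=\ell^2$ over $\mathbb C$, with $E=I$, $B=0$ and $Q=0$. Then $\tilde\Pi_1(t)=T^*(t_f-t)GT(t_f-t)$.

If $A=\operatorname{diag}(-n)_{n\ge1}$ and $G=I$, then $\|\tilde\Pi_1(t)-\tilde\Pi_1(t_f)\|=1$ for all $t<t_f$. So strong continuity cannot be improved to norm continuity.

If $A=\operatorname{diag}(\mathrm in)_{n\ge1}$ and $G$ is the orthogonal projection onto the span of a vector $g\notin D(A^*)$, then $\tilde\Pi_1(t)$ projects onto the span of $T^*(t_f-t)g\notin D(A^*)$. So $A^*\tilde\Pi_1(t)x$ is undefined for some $x\in D(A)$, and (4.3a) must be read weakly.

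## 6. Conclusions

For PDAEs of radiality index 0 with a bounded control operator and weights satisfying (2.4), the finite-time LQ theory follows from differentiating $\langle y,W^{-1}y\rangle$. The Riccati operator exists on the whole interval simply because $W\ge I$, and the passage to the original system operators is algebraic. The argument determines exactly when the two assertions of [2] discussed above hold, and supplies their replacements otherwise. With $E=I$, it also proves the classical finite-time LQ theorem for $C_0$-semigroups with bounded control operator.

## References

[1] E. Abi Jaber, E. Miller and H. Pham, *Markowitz portfolio selection for multivariate affine and quadratic Volterra models*, arXiv:2006.13539, 2020.

[2] A. Alalabi and K. Morris, *Finite-time linear-quadratic optimal control of partial differential-algebraic equations*, arXiv:2404.03766, 2024.

[3] D. J. Bender and A. J. Laub, *The linear-quadratic optimal regulator for descriptor systems*, IEEE Trans. Automat. Control, 32 (1987), pp. 672–688.

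[4] A. Bensoussan, G. Da Prato, M. C. Delfour and S. K. Mitter, *Representation and Control of Infinite Dimensional Systems*, 2nd ed., Birkhäuser, 2007.

[5] R. Curtain and H. Zwart, *Introduction to Infinite-Dimensional Systems Theory: A State-Space Approach*, Springer, 2020.

[6] H. Gernandt and T. Reis, *Linear-quadratic optimal control for abstract differential-algebraic equations*, arXiv:2402.08762, 2024.

[7] B. Jacob and K. Morris, *On solvability of dissipative partial differential-algebraic equations*, IEEE Control Syst. Lett., 6 (2022), pp. 3188–3193.

[8] T. Kailath, *Fredholm resolvents, Wiener–Hopf equations, and Riccati differential equations*, IEEE Trans. Inform. Theory, 15 (1969), pp. 665–672.

[9] I. Lasiecka and R. Triggiani, *Control Theory for Partial Differential Equations: Continuous and Approximation Theories*, Cambridge University Press, 2000.

[10] V. Mehrmann, *The Autonomous Linear Quadratic Control Problem: Theory and Numerical Solution*, Springer, 1991.

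[11] M. R. Opmeer and O. J. Staffans, *On linear quadratic optimal control and algebraic Riccati equations for infinite-dimensional differential-algebraic equations*, DAE Panel, 2 (2024).

[12] A. Schumitzky, *On the equivalence between matrix Riccati equations and Fredholm resolvents*, J. Comput. System Sci., 2 (1968), pp. 76–87.

[13] M. Weiss and G. Weiss, *Optimal control of stable weakly regular linear systems*, Math. Control Signals Systems, 10 (1997), pp. 287–330.
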